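# SAMPLED SCHUR–NEWTON METHODS: MESH-INDEPENDENT SUPERLINEAR CONVERGENCE FOR RANDOM DATA WITHOUT SEMISMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite element saddle point problems of Cahn–Hilliard type in dimension $d\ge2$. The primal unknown is scalar. Its energy consists of a uniformly convex gradient term with Lipschitz derivative and arbitrary convex nodal functions. We prove that the derivatives of the discrete solution operators are precompact in measure as the mesh size tends to zero, whatever the nonlinearities, base points and scales. We then consider a Schur–Newton method that evaluates its matrix at one random point near the iterate. If the dual problem is strongly convex near its solution, this method converges globally and R-superlinearly in mean square. The constants are mesh-independent, outside an event of small probability for a random perturbation of the right hand side. No semismoothness, strict complementarity or discrete maximum principle is assumed.

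## 1. Introduction

This paper is concerned with Newton-type solvers for finite element saddle point problems

$$u^*,w^*\in V_h:\qquad \begin{pmatrix}F&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}u^*\\ w^*\end{pmatrix}\ni\begin{pmatrix}f\\ g\end{pmatrix}.\tag{1}$$

Here $B$ is a mass matrix, $C$ is a stiffness matrix, and $F=\partial J$ for the energy

$$J(v)=\sum_T\int_TW_T(\nabla v)\,dx+\tfrac12\ell(v,v)+\sum_p\varphi_p(v(p)).\tag{2}$$

The main example is a time step for the Cahn–Hilliard equation. There $W_T=\gamma^2$ for an anisotropy $\gamma$, $\ell(v,v)=2(\int v)^2$, and the $\varphi_p$ come from a logarithmic or obstacle potential.

The Schur–Newton method of Gräser and Kornhuber [10] eliminates $u$ and applies a damped Newton iteration to the remaining equation for $w$. Gräser [9] extended it to smooth parts with merely Lipschitz derivative and to piecewise smooth $\varphi_p$, and proved global convergence. The extension is motivated by the mesh-independent rates seen in computations. However, the superlinear result in [9] needs a $C^2$ smooth part and bounded $\varphi_p''$, and it holds in a neighborhood of unknown size.

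The usual route to mesh independence is semismoothness in function space, see Hintermüller and Ulbrich [11]. Christof and Wachsmuth [3, 4] proved this property for obstacle problems with linear principal part, and D. Wachsmuth [22] analyzed a globalized dual Newton method that assumes it. Without it, iteration counts may grow under refinement [16]. For (2), semismoothness need not hold even on a fixed mesh, and Newton's method for general Lipschitz equations can fail [12].

The difficulty is that a Lipschitz map can be nearly linear while its derivative is nowhere close to that linear map. We show in Theorem 4.2 that this cannot happen for $F^{-1}$ on fine meshes if $d\ge2$. The individual second derivatives of $W_T$ and $\varphi_p$ may oscillate arbitrarily, but the inverse Hessian at a single random point behaves like its own average.

We therefore evaluate the Schur–Newton matrix at one random point near the iterate. Suppose that the $W_T$ are uniformly convex with uniformly Lipschitz gradients, that $g$ contains a random perturbation of any fixed amplitude, and that the dual functional is uniformly strongly convex near its minimizer. Theorem 5.1 states that for **every** $q>0$ and all sufficiently fine meshes

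$$\big(\mathbb E\|w^\nu-w^*\|^2\big)^{1/2}\le C_*\,q^\nu\,\|w^0-w^*\|,\qquad \nu=0,1,\dots,$$

except for data of arbitrarily small probability. The constant depends on $q$, on that probability and on a bound for the initial error. It is independent of the mesh and of the particular $W_T$ and $\varphi_p$. For a given hierarchy of problems the estimate extends to all levels. We verify the convexity assumption on fine meshes for anisotropic Cahn–Hilliard problems, uniformly down to temperature zero.

Limits of derivatives have been characterized for the obstacle problem in [1, 17]. Our description of such limits is a finite element counterpart of results of Cioranescu and Murat [5] and Dal Maso and Murat [6], and it uses H-convergence [15]. Excluding oscillations by Young measures and minors is Tartar's method [21, 14]. The main new ingredient is the rigidity result in Theorem 4.1. Derivatives at random nearby points are also used in gradient sampling [2], and the random data follow the idea of smoothed analysis [20].

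Sections 2 and 3 contain the assumptions and the dual problem. Section 4 proves the compactness of derivatives. Section 5 presents the method, its convergence, and a counterexample for $d=1$.

## 2. Problem Formulation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded, connected, polyhedral Lipschitz domain. We write $\|\cdot\|$ and $\|\cdot\|_*$ for the norms of $V=H^1(\Omega)$ and $V'$. The $L^2$ product $(\cdot,\cdot)$ gives compact embeddings $V\subset L^2\subset V'$.

All meshes are conforming and simplicial, with a common shape regularity bound. They need not be quasi-uniform or nonobtuse. Elements are denoted by $T$, nodes by $p$, and the largest element diameter by $h$. The space of continuous piecewise linear functions is $V_h$, with nodal basis $\lambda_p$, nodal interpolation $I_h$ and $V$-orthogonal projection $P_h$. We assume the following.

(A1) Each $W_T:\mathbb R^d\to\mathbb R$ is $\alpha$-strongly convex with $\beta$-Lipschitz gradient, where $0<\alpha\le\beta$. The form $\ell$ is bounded, symmetric and positive semidefinite on $L^2$, and $\ell(1,1)>0$.

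(A2) Each $\varphi_p:\mathbb R\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous.

(A3) $B$ represents $(\cdot,\cdot)$. $C$ represents a bounded, symmetric, positive semidefinite form $c$ on $V$ with $c(v,v)+(v,v)\ge c_0\|v\|^2$ for some $c_0>0$.

(A4) The functions $\psi_1,\psi_2,\dots$ span a dense subspace of $V$, and $\Psi=\sum_j\|\psi_j\|<\infty$. With $\psi(t)=\sum_jt_j\psi_j$, the data are $f\in V'$ and $g=g_0-\psi(s)$, where $g_0\in V'$ and $s\in\mathbb T=[-1,1]^{\mathbb N}$.

We equip $\mathbb T$ with the uniform product probability $\mathbb P$. By (A4), the laws of $P_h\psi(t)$ in $V_h$ and of $\psi(s)|_{V_h}$ in $V_h'$ are absolutely continuous.

The domain, the shape regularity bound, $\alpha,\beta,\ell,c$ and $(\psi_j)$ are fixed, and all constants may depend on them. A *discrete problem* consists of a mesh, the functions $W_T,\varphi_p$, the data $f,g_0$, and a linearization as defined below. Constants do not depend on the discrete problem unless we say so.

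A *coefficient* is a measurable symmetric matrix field $a$ with $\alpha\le a\le\beta$. By Poincaré's inequality there is $\alpha_0>0$ such that

$$[u,v]_a=\langle A_au,v\rangle=\int_\Omega a\nabla u\cdot\nabla v+\ell(u,v)\qquad\text{satisfies}\qquad[v,v]_a\ge\alpha_0\|v\|^2 .$$

Likewise $J$ is $\alpha_0$-strongly convex. Thus $U=F^{-1}:V'\to V_h$ is single-valued and $\alpha_0^{-1}$-Lipschitz, and $U(y)$ depends only on $y|_{V_h}$.

For $\tau_p\in[0,\infty]$ and $y\in V'$, let $G[a,\tau]y$ be the function $u\in V_h$ that vanishes at the nodes with $\tau_p=\infty$ and satisfies

$$[u,v]_a+\sum_{\tau_p<\infty}\tau_pu(p)v(p)=\langle y,v\rangle\tag{3}$$

for all $v\in V_h$ vanishing at these nodes.

**Definition 2.1.** *A linearization is a Borel map $y\mapsto G(y)=G[a(y),\tau(y)]$ on $V_h'$ such that $G(y)=U'(y)$ for almost every $y$.*

**Proposition 2.1.** *A linearization always exists. If each $\nabla W_T$ is differentiable outside a finite set and each $\varphi_p$ is piecewise $C^2$ as in* [9]*, then the pseudoinverse of the truncated Hessian used in* [9] *is a linearization.*

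*Proof.* Let $\Theta$ and $z$ be Lipschitz maps between Euclidean spaces, with $\Theta'$ almost everywhere in a compact convex set. Then $(\Theta\circ z)'=Mz'$ almost everywhere for a measurable $M$ with values in that set. Indeed, one can take a weak-$*$ limit point of $\Theta_k'\circ z$ for mollifications $\Theta_k$.

Let $u=U(y)$, and let $\xi_p\in\partial\varphi_p(u(p))$ be the nodal multipliers. They are Lipschitz functions of $y$. Apply the preceding observation to $\nabla W_T(\nabla u|_T)$ and to $u(p)=(I+\partial\varphi_p)^{-1}(u(p)+\xi_p)$. This gives matrices $a|_T$ and numbers $\delta_p\in[0,1]$. Differentiating the optimality condition yields $U'=G[a,\tau]$ with $\tau_p=\delta_p^{-1}-1$.

The choice in [9] is $a|_T=\nabla^2W_T(\nabla u|_T)$ and $\tau_p=\varphi_p''(u(p))$ away from the exceptional points, and $\tau_p=\infty$ where $\partial\varphi_p$ is multivalued. The derivative of a Lipschitz map vanishes almost everywhere on each level set. Hence $\tau_p=\infty$ is correct at the multivalued points, and any admissible value is correct at the other exceptional points. □

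## 3. Dual Problem

As shown in [9, Section 3], problem (1) is equivalent to minimizing the convex functional

$$E(w)=J^*(f-w)+\tfrac12c(w,w)+\langle g,w\rangle$$

over $V_h$. Its gradient $H(w)=-U(f-w)+Cw+g\in V_h'$ is the nonlinear Schur complement. We write $\|\cdot\|_h$ for the norm of $V_h'$. Then $H$ is Lipschitz with constant $L=\alpha_0^{-1}+\|C\|$. The form

$$S(w)=G(f-w)+C$$

on $V_h$ equals $H'(w)$ almost everywhere and satisfies $0\le S(w)\le L$. Such inequalities always refer to $\|\cdot\|^2$.

For $\mu\in(0,1)$ we use the following quantitative form of unique solvability.

(N$_\mu$) $H$ has a zero $w^*$, and $\langle H(w)-H(w'),w-w'\rangle\ge\mu\|w-w'\|^2$ on the closed ball of radius $\mu$ around $w^*$.

It gives $S\ge\mu$ almost everywhere in this ball. With $e=w-w^*$ and $\Delta(w)=E(w)-E(w^*)$, convexity along rays yields

$$\tfrac\mu2\min(\|e\|,\mu)\|e\|\le\Delta(w)\le\tfrac L2\|e\|^2,\qquad\mu\min(\|e\|,\mu)\le\|H(w)\|_h\le L\|e\|\tag{4}$$

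for all $w\in V_h$. If $c$ is coercive, (N$_\mu$) holds with one $\mu$ for all discrete problems. For Cahn–Hilliard problems $c$ vanishes on constants, and mass conservation takes the place of coercivity.

**Proposition 3.1.** *Let $c(v,v)$ be equivalent to $\int|\nabla v|^2$, let $\nabla W_T(0)=0$, and let $\varphi_p=\Phi\int\lambda_p$. Put $m=\langle g,1\rangle/|\Omega|$. Suppose that $\Phi$ is $C^2$ with $\Phi''\le\Lambda$ on $(m-2\delta,m+2\delta)$, and that $\|f\|_*+\|g\|_*\le\Lambda$. Then* (N$_\mu$) *holds for $h\le h_1$, where $\mu,h_1>0$ depend only on $\delta$ and $\Lambda$.*

*Proof.* Split $w=\bar w+w_0$ into its mean and its mean-free part. Inserting the constants $m\pm\delta$ into the supremum defining $J^*$ gives

$$E(w)\ge\delta|\Omega||\bar w|+\tfrac12c(w_0,w_0)+\langle g,w_0\rangle-\text{const}.$$

So a solution exists, and $u^*$ has mean $m$. Test the variational inequality for $u^*$ with the constant $m$. The nodal term has a favorable sign by Jensen's inequality, and

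$$(w^*,u^*-m)=c(w^*_0,w_0^*)+\langle g,w_0^*\rangle\gtrsim-\Lambda^2 .$$

Thus $\|u^*\|\lesssim\Lambda$.

For $w$ in a small fixed ball around $w^*$, the function $u=U(f-w)$ is bounded in $V$ and satisfies $|\bar u-m|\le\delta$. The integral $\int(\delta-|u-\bar u|)^+$ is positive for every $u\in V$, because $\Omega$ is connected. By compactness it is bounded below on bounded subsets of $V$. Hence, for small $h$, the function $v=I_h(\delta-|u-\bar u|)^+$ is bounded in $V\cap L^\infty$ and has integral bounded below.

At nodes with $v(p)\ne0$, the derivative $U'=G[a,\tau]$ can be represented with $\tau_p\le\Lambda\int\lambda_p$. Therefore, almost everywhere in the ball,

$$\langle1,G1\rangle\ge\frac{(\int v)^2}{[v,v]_a+\sum_{v(p)\ne0}\tau_pv(p)^2}\gtrsim1 .$$

Since $G$ is bounded and positive semidefinite, and $c$ controls mean-free parts, $S=G+C$ is uniformly coercive there. □

This covers the obstacle potential and the logarithmic potentials for all temperatures in a bounded range, provided the data are bounded and $m$ stays in a compact subset of $(-1,1)$.

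## 4. Derivatives of the Nonlinear Schur Complement on Fine Meshes

Let $\mathcal K$ be the set of symmetric positive semidefinite operators $G:V'\to V$ of norm at most $\alpha_0^{-1}$. It contains all $G[a,\tau]$ and is compact in the weak operator topology. By the compact embeddings, this topology is induced on $\mathcal K$ by the operator norm on $L^2$. An index $n$ will refer to the $n$-th mesh of a sequence with $h_n\to0$.

### 4.1. Limits of linearizations

**Definition 4.1.** *An operator $G\in\mathcal K$ is local with coefficient $a$ if all pairs $(u,\xi),(u',\xi')$ in*

$$\Gamma_G=\{(Gy,\ y-A_aGy):y\in V'\}$$

*satisfy*

$$\langle\xi,u\rangle\ge0,\qquad\langle\xi,\chi u'\rangle=\langle\xi',\chi u\rangle\quad\forall\chi\in C^\infty(\overline\Omega).\tag{5}$$

**Proposition 4.1.** *If $h_n\to0$ and $G_n=G[a_n,\tau_n]\to G$ in $\mathcal K$, then $G$ is local with some coefficient $a$.*

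*Proof.* We may pass to subsequences freely.

*Step 1: the coefficient.* We adapt the construction in [15]. The operators $G[a_n,0]$ converge to a coercive operator, which we write as $A^{-1}$. For $\chi\in V$ put $\chi_n=G[a_n,0]A\chi$, so that $\chi_n\rightharpoonup\chi$. If $a_n\nabla\chi_n\rightharpoonup\sigma$ in $L^2$, then $\langle A\chi,v\rangle=\int\sigma\cdot\nabla v+\ell(\chi,v)$ for all $v\in V$.

Let $v_n\in V_n$ with $v_n\rightharpoonup v$, and let $\eta$ be smooth. Test the equation for $\chi_n$ with $I_n(\eta v_n)$ and use $\|\eta v_n-I_n(\eta v_n)\|=O(h_n)$. This gives

$$a_n\nabla\chi_n\cdot\nabla v_n\to\sigma\cdot\nabla v\quad\text{in distributions.}\tag{6}$$

Define the $i$-th column of $a$ as the limit $\sigma$ belonging to $\chi=x_i$. Applying (6) to $\chi$ and $x_i$ in both orders shows that $a$ is symmetric and that $\sigma=a\nabla\chi$ for every $\chi$. For linear $\chi$ with gradient $\zeta$, (6) and weak lower semicontinuity give

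$$a\zeta\cdot\zeta\ge\max(\alpha|\zeta|^2,\beta^{-1}|a\zeta|^2).$$

Thus $a$ is a coefficient and $A=A_a$. From $G_n\le G[a_n,0]$ we get $0\le G\le A^{-1}$. Hence $GAG\le G$, which is the inequality in (5).

*Step 2: $|\nabla\chi_n|^2$ is equi-integrable.* The decomposition lemma [8, Lemma 1.2] applies to any bounded sequence in $V$. Along a subsequence it provides $z_n\in V$ such that $|\nabla z_n|^2$ is equi-integrable and $|\{z_n\ne\chi_n\}|\to0$.

Let $\Pi_n$ be the Scott–Zhang projection [19]. It is uniformly bounded on $W^{1,1}$ and on $V$. On each element, $|\nabla\Pi_nz|$ is bounded by a multiple of the mean of $|\nabla z|$ over the surrounding patch. So $|\nabla\Pi_nz_n|^2$ is equi-integrable. Moreover, $r_n=\chi_n-\Pi_nz_n=\Pi_n(\chi_n-z_n)$ is bounded in $V$ and tends to zero in $W^{1,1}$. Consequently

$$\alpha\int|\nabla r_n|^2\le\langle A\chi,r_n\rangle-\ell(\chi_n,r_n)-\int a_n\nabla\Pi_nz_n\cdot\nabla r_n\to0 ,$$

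which proves the claim.

Now let $\chi$ be smooth. Obtain $\tilde\chi_n\in V_n$ by truncating the nodal values of $\chi_n$ at $\pm(\|\chi\|_\infty+1)$. The affected elements have vanishing total measure, because $\chi_n-I_n\chi\to0$ in $L^2$. Since $|\nabla\tilde\chi_n|\lesssim|\nabla\chi_n|$, it follows that $\tilde\chi_n-\chi_n\to0$ in $V$.

*Step 3: the identity in* (5). Put $u_n=G_ny$, $u_n'=G_ny'$ and $\mathbf u_n=(u_n,u_n')\rightharpoonup\mathbf u=(u,u')$. For any nodal values $\kappa_p$, test the two equations (3) with $v_n'=I_n(\kappa u_n')$ and $v_n=I_n(\kappa u_n)$. The terms containing $\tau_n$ coincide, so

$$\langle y,v_n'\rangle-[u_n,v_n']_{a_n}=\langle y',v_n\rangle-[u_n',v_n]_{a_n}.\tag{7}$$

For $\epsilon\in(0,1)$ choose a compactly supported Lipschitz function $\omega:[0,\infty)\to[0,1]$ with $\omega=1$ on $[0,1/\epsilon]$ and $r|\omega'(r)|\le\epsilon$. Take $\kappa_p=\tilde\chi_n(p)\omega_p$, where $\omega_p=\omega(|\mathbf u_n(p)|)$.

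The functions $b_n'=I_n(\omega(|\mathbf u_n|)u_n')$ are bounded in $V\cap L^\infty$ and converge in $L^2$ to $b'=\omega(|\mathbf u|)u'$. Hence $v_n'\rightharpoonup\chi b'$. Define $b_n$ and $b$ analogously.

On each element let $p_0$ be a vertex at which $|\mathbf u_n|$ is largest. At its vertices,

$$v_n'(p)=\kappa_{p_0}u_n'(p)+\big(\tilde\chi_n(p)-\tilde\chi_n(p_0)\big)b_n'(p)+\tilde\chi_n(p_0)(\omega_p-\omega_{p_0})u_n'(p).$$

The choice of $\omega$ and $p_0$ gives $|\omega_p-\omega_{p_0}||\mathbf u_n(p)|\le\epsilon|\mathbf u_n(p_0)-\mathbf u_n(p)|$. So the last term contributes $O(\epsilon|\nabla\mathbf u_n|)$ to $\nabla v_n'$.

The middle term contributes $b_n'\nabla\tilde\chi_n+O(|\nabla\tilde\chi_n|\operatorname{osc}_Tb_n')$. The oscillation is bounded and tends to zero in measure. By Step 2, this contribution is $b'\nabla\chi_n+o(1)$ in $L^2$.

The first term contributes $\kappa_{p_0}\nabla u_n'$. In (7) it cancels against its counterpart, by symmetry of $a_n$.

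By Step 2, the convergence in (6) is weak convergence in $L^1$. Letting $n\to\infty$ in (7) therefore gives

$$\langle y,\chi b'\rangle-\ell(u,\chi b')-\int b'a\nabla\chi\cdot\nabla u=\langle y',\chi b\rangle-\ell(u',\chi b)-\int b\,a\nabla\chi\cdot\nabla u'+O(\epsilon).$$

As $\epsilon\to0$ we have $b\rightharpoonup u$ and $b'\rightharpoonup u'$ in $V$. Subtracting $\int\chi a\nabla u\cdot\nabla u'$ from both sides yields (5). □

### 4.2. Rigidity

Let $G$ be local with coefficient $a$. By (5), $\langle\xi,u'\rangle$ is a symmetric positive semidefinite form on $\Gamma_G$. Furthermore, for smooth $\chi$,

$$(u,\xi)\in\Gamma_G\quad\Longrightarrow\quad(\chi u,\chi\xi)\in\Gamma_G.\tag{8}$$

Indeed, every $y'\in V'$ has the form $A_au'+\xi'$ with $(u',\xi')\in\Gamma_G$, and

$$\langle y',G(A_a(\chi u)+\chi\xi)\rangle=[\chi u,u']_a+\langle\xi,\chi u'\rangle=\langle y',\chi u\rangle .$$

Let $D$ be the essential union of the sets $\{u\ne0\}$ over all $u$ in the range of $G$. Every such $u$ vanishes almost everywhere outside $D$, and so does its gradient. Oscillating loads recover $D$ and $a|_D$ from $G$.

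**Lemma 4.1.** *For a unit vector $\theta$ and smooth $\chi$, define $y_k\in V'$ by $\langle y_k,v\rangle=\int\chi\cos(k\theta\cdot x)\,\partial_\theta v$. Then $y_k\rightharpoonup0$ as $k\to\infty$, and*

$$\langle y_k,Gy_k\rangle\to\frac12\int_D\frac{\chi^2}{a\theta\cdot\theta}.$$

*Proof.* Weak convergence follows from the Riemann–Lebesgue lemma. Let $(v_k,\xi_k)\in\Gamma_G$ belong to $y_k$. Then $v_k\to0$ in $L^2$. Derivatives orthogonal to $\theta$ commute with multiplication by $\cos(k\theta\cdot x)$. So every weak limit point of $\cos(k\theta\cdot x)\nabla v_k$ has the form $b\theta$, and $b=0$ outside $D$.

For $(u,\xi)\in\Gamma_G$ put $z_k=k^{-1}\sin(k\theta\cdot x)u$. By (8), the Cauchy–Schwarz inequality on $\Gamma_G$, and $\sin^2+\cos^2=1$,

$$\langle\xi_k,z_k\rangle^2\le k^{-2}\langle\xi_k,v_k\rangle\langle\xi,u\rangle\to0 .$$

Thus $[v_k,z_k]_a-\langle y_k,z_k\rangle\to0$, which means $\int(b\,a\theta\cdot\theta-\chi/2)u=0$. By (8) we may multiply $u$ by any smooth function. Hence $b=\chi/(2a\theta\cdot\theta)$ on $D$. Finally, $\langle y_k,v_k\rangle\to\int\chi b$. □

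The next lemma is the only place where $d\ge2$ is used.

**Lemma 4.2.** *Let $\varrho(k)=(1+|k|^2)^{-1}$ on $\mathbb R^d$ and $Z_R=\int_{|k|<R}\varrho$. For $\xi\in V'$ set*

$$M_R(\xi)=\frac1{Z_R}\int_{|k|<R}\big(\|\cos(k\cdot x)\xi\|_*^2+\|\sin(k\cdot x)\xi\|_*^2\big)\varrho(k)\,dk .$$

*Then $M_R(\xi)\lesssim\|\xi\|_*^2$ uniformly in $R$, and $M_R(\xi)\to0$ as $R\to\infty$.*

*Proof.* Regard $\xi$ as an element of $H^{-1}(\mathbb R^d)$ by restricting test functions to $\Omega$. The two norms are equivalent, because $\Omega$ is an extension domain. So the bracket is equivalent to $\int|\hat\xi(\zeta)|^2\varrho(\zeta+k)\,d\zeta$. We have

$$\varrho(k)\varrho(\zeta+k)\le2\varrho(\zeta)\big(\varrho(k)+\varrho(\zeta+k)\big),$$

and $\int_{|k|<R}\varrho(\zeta+k)\,dk\le Z_R$, since $\varrho$ is radially decreasing. Hence the weighted mean of $\varrho(\zeta+k)$ is at most $4\varrho(\zeta)$. For each $\zeta$ it tends to zero, because $Z_R\to\infty$ when $d\ge2$. Dominated convergence completes the proof. □

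**Theorem 4.1.** *Let $\pi$ be a probability measure on $\mathcal K$ with barycenter $\bar G$. Assume that $\pi$-almost every $G$ is local, with a coefficient that may depend on $G$. Assume also that, for all $y,y',z,z'\in V'$,*

$$\int\big(\langle z,Gy\rangle\langle z',Gy'\rangle-\langle z,Gy'\rangle\langle z',Gy\rangle\big)d\pi=\langle z,\bar Gy\rangle\langle z',\bar Gy'\rangle-\langle z,\bar Gy'\rangle\langle z',\bar Gy\rangle.\tag{9}$$

*Then $\pi$ is a Dirac measure.*

*Proof. Step 1: the coefficient is deterministic.* In (9) take $y=z=y_k$ and $y'=z'=y_l$ from Lemma 4.1. Let first $l\to\infty$ and then $k\to\infty$. The mixed terms vanish because $y_l\rightharpoonup0$. For $X(G)=\lim_k\langle y_k,Gy_k\rangle$, bounded convergence gives

$$\int X^2d\pi=\Big(\int X\,d\pi\Big)^2 .$$

So $X$ is almost surely constant.

Apply this to a countable dense set of directions $\theta$ and to all polynomials $\chi$ with rational coefficients. The squares of these span all polynomials. It follows that $D$ and $a|_D$ are the same for almost all $G$. The conditions (5) involve $a$ only on $D$. Hence almost all $G$ are local with one common coefficient $a$.

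*Step 2: $\bar G$ is local with coefficient $a$.* The inequality in (5) reads $[Gy,Gy]_a\le\langle y,Gy\rangle$ and passes to $\bar G$ by Jensen's inequality. The identity reads

$$\langle y,\chi Gy'\rangle-\langle y',\chi Gy\rangle=Q(Gy,Gy'),\qquad Q(u,u')=[u,\chi u']_a-[u',\chi u]_a .$$

Its left side is linear in $G$, and $Q$ is bounded and antisymmetric. After projecting both arguments of $Q$ onto the first $m$ vectors of an orthonormal basis of $V$, the right side is a linear combination of the minors in (9). Letting $m\to\infty$ gives $\int Q(Gy,Gy')\,d\pi=Q(\bar Gy,\bar Gy')$, as required.

*Step 3: the variance vanishes.* Identify $V'$ with $V$ through $[\cdot,\cdot]_a$, and write $|\cdot|$ for the resulting equivalent norm. Then $0\le G\le I$, and the pairs in $\Gamma_G$ are $u=Gy$, $\xi=(I-G)y$. The nonnegative form $T_G(v)=\langle(I-G)v,v\rangle$ is affine in $G$ and satisfies

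$$T_G(u)\le\langle\xi,u\rangle,\qquad T_G(v)\ge2\langle\xi,v\rangle-\langle\xi,u\rangle-|\xi|^2\quad\forall v\in V.\tag{10}$$

The first inequality is $G^2(I-G)\le G(I-G)$. The second is $T_G(v-y)\ge0$.

Fix $y$, and let $(u,\xi)\in\Gamma_G$ and $(\bar u,\bar\xi)\in\Gamma_{\bar G}$ be the corresponding pairs. Put $\chi_1=\cos(k\cdot x)$ and $\chi_2=\sin(k\cdot x)$. Applying (8) and (10) to both $\bar G$ and $G$ gives

$$\langle\bar\xi,\bar u\rangle\ge\sum_iT_{\bar G}(\chi_i\bar u)=\int\sum_iT_G(\chi_i\bar u)\,d\pi\ge\int\Big(2\langle\xi,\bar u\rangle-\langle\xi,u\rangle-\sum_i|\chi_i\xi|^2\Big)d\pi .$$

Since $\xi=y-u$ and $\int u\,d\pi=\bar u$, this is equivalent to

$$\int|u-\bar u|^2\,d\pi\le\int\sum_i|\chi_i\xi|^2\,d\pi .$$

The left side does not depend on $k$. Average over $k$ as in Lemma 4.2 and let $R\to\infty$. Dominated convergence gives $Gy=\bar Gy$ almost surely. Since $V'$ is separable, the assertion follows. □

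### 4.3. Compactness of derivatives

**Theorem 4.2.** *Let $d\ge2$ and assume* (A1), (A2) *and* (A4). *Consider any discrete problems with $h_n\to0$, any $y_n\in V'$, and any $r_n>0$. For $t\in\mathbb T$ put*

$$Y_n(t)=y_n+r_nP_n\psi(t),\qquad u_n(t)=\frac{U_n(Y_n(t))-U_n(y_n)}{r_n}.$$

*Suppose that $u_n(t)\rightharpoonup u(t)$ in $V$ for every $t$. Then $G_n(Y_n(t))$ converges in probability, in the operator norm on $L^2$. The limit $\bar G(t)\in\mathcal K$ is determined by $\bar G(t)\psi_j=\partial_{t_j}u(t)$ for all $j$.*

The $u_n$ are bounded and equicontinuous, so the convergence hypothesis always holds along a subsequence.

*Proof.* A subsequence of $G_n(Y_n(\cdot))$ generates a Young measure $(\pi_t)$ on the compact metric space $\mathcal K$. Let $\bar G(t)$ be its barycenter. By Proposition 4.1, almost every $\pi_t$ is concentrated on local operators.

For $z,z'\in V'$ put $\phi_n=\langle z,u_n\rangle$ and $\phi_n'=\langle z',u_n\rangle$. These functions are uniformly Lipschitz in each coordinate, and they converge boundedly to limits $\phi,\phi'$. The law of $Y_n(t)$ in $V_n'$ is absolutely continuous. Therefore, almost everywhere,

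$$\partial_j\phi_n=\langle z,G_n(Y_n)P_n\psi_j\rangle=\langle z,G_n(Y_n)\psi_j\rangle+o(1),$$

with a uniform remainder. In the limit, $\partial_j\phi=\langle z,\bar G\psi_j\rangle$.

Let $\eta$ be a smooth function of finitely many coordinates, including $t_i$ and $t_j$, with compact support in the corresponding open cube. Then

$$\int\eta\,(\partial_i\phi_n\partial_j\phi_n'-\partial_j\phi_n\partial_i\phi_n')\,d\mathbb P=\int\phi_n(\partial_j\eta\,\partial_i\phi_n'-\partial_i\eta\,\partial_j\phi_n')\,d\mathbb P .$$

The right side converges to the same expression for $\phi,\phi'$. Hence, for almost every $t$, the measure $\pi_t$ satisfies (9) with $y=\psi_i$, $y'=\psi_j$ and $z,z'$ in a countable dense set. By multilinearity and density it satisfies (9) for all arguments.

By Theorem 4.1, $\pi_t$ is the Dirac measure at $\bar G(t)$. This is equivalent to convergence in probability. Since $u$ determines $\bar G$, the whole sequence converges. □

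## 5. Sampled Schur–Newton Methods

### 5.1. Algorithm and Convergence

For $w\in V_h$ with $\sigma=\|H(w)\|_h>0$ and for $t\in\mathbb T$, define the direction

$$d(w,t)=-\big(S(w-\sigma P_h\psi(t))+\sigma B\big)^{-1}H(w).\tag{11}$$

By (A3) the matrix is positive definite. The term $\sigma B$ replaces the regularization on the kernel in [9].

Draw independent samples $t^0,t^1,\dots\in\mathbb T$ and put $d^\nu=d(w^\nu,t^\nu)$. Choose $w^{\nu+1}$, as a measurable function of $t^0,\dots,t^\nu$, such that

$$E(w^{\nu+1})\le\min\Big\{E(w^\nu+d^\nu),\ E(w^\nu)-c_S\frac{\langle H(w^\nu),d^\nu\rangle^2}{\|d^\nu\|^2}\Big\}\tag{12}$$

for a fixed $c_S>0$. If $H(w^\nu)=0$, put $w^{\nu+1}=w^\nu$. Exact line search satisfies (12) with $c_S=1/(2L)$. One can also use an efficient step size rule from [9, Section 4] and take the full step whenever it is better. The expectation $\mathbb E$ refers to the samples $t^\nu$, with the data fixed.

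**Theorem 5.1.** *Let $d\ge2$, assume* (A1)–(A4), *and let $\mu,q\in(0,1)$ and $\epsilon,R>0$. There are $h_0=h_0(\mu,q)>0$ and $C_*=C_*(\mu,q,\epsilon,R,c_S)$ with the following property. For every discrete problem with $h\le h_0$ there is a set $Z\subset\mathbb T$ with $\mathbb P(Z)\le\epsilon$ such that*

$$\big(\mathbb E\|w^\nu-w^*\|^2\big)^{1/2}\le C_*\,q^\nu\,\|w^0-w^*\|\qquad\forall\nu\ge0\tag{13}$$

*whenever $s\notin Z$, condition* (N$_\mu$) *holds, and $\|w^0-w^*\|\le R$.*

The proof has three parts. The iteration spends a bounded number of steps at each dyadic error scale. For most data, the solution depends almost affinely on the data at all but boundedly many scales. At these scales, Theorem 4.2 makes the Newton step accurate. We write $e^\nu=w^\nu-w^*$ and $\Delta_\nu=\Delta(w^\nu)$.

**Lemma 5.1.** *Assume* (N$_\mu$) *and $\|e^0\|\le R$. There are $C_1,\nu_0,m_0$, depending only on $\mu,R,c_S$, such that almost surely the following holds. For all $\nu$ we have $\|e^\nu\|^2\le C_1\Delta_\nu$. For $\nu\ge\nu_0$ we have $\|e^\nu\|\le\mu$. Each interval $(r/2,r]$ contains $\|e^\nu\|$ for at most $m_0$ indices $\nu\ge\nu_0$.*

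*Proof.* The first claim follows from (4) and $\Delta_\nu\le LR^2/2$.

If the matrix in (11) lies between $\lambda_-$ and $\lambda_+$, then (12) decreases $E$ by at least $c_S(\sigma\lambda_-/\lambda_+)^2$. We can always take $\lambda_-=c_0\min(1,\sigma)$ and $\lambda_+=L+\sigma$. By (4), each step with $\|e^\nu\|\ge\rho$ therefore decreases $E$ by an amount bounded below in terms of $\rho$. So $\Delta_\nu$ falls below any prescribed level within a bounded number of steps.

Choose $\nu_0$ such that $(1+L\Psi)\|e^\nu\|\le\mu$ and $L\|e^\nu\|\le1$ for $\nu\ge\nu_0$. The sample point then lies in the ball of (N$_\mu$). Almost surely we can take $\lambda_-=\mu$ and $\lambda_+=L+1$. By (4), $\Delta_\nu$ now decreases by a fixed factor in each step, and it is equivalent to $\|e^\nu\|^2$. □

Put $\rho_0=\mu^2/(4\Psi)$, and identify $b\in\mathbb R^n$ with $(b,0,0,\dots)$. Suppose that (N$_\mu$) holds at $s$ and that $|b|_\infty\le3\rho_0$. Then $\|\psi(b)\|_*<\mu^2$. So $H(w)=\psi(b)$ has a unique solution $w^*(s+b)$. It lies in the interior of the ball of (N$_\mu$) and is $(\Psi/\mu)$-Lipschitz in $b$.

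**Definition 5.1.** *A scale $r=2^{-k}$, $k\ge0$, is $n$-flat at $s$ if $nr\le\rho_0$ and there is a linear map $\Lambda:\mathbb R^n\to V_h$ with*

$$\|w^*(s+b)-w^*(s)-\Lambda b\|\le r/n\qquad\text{for all }|b|_\infty\le nr .$$

The next lemma is a variant of Dorronsoro's quantitative differentiation theorem [7].

**Lemma 5.2.** *For all $n,\epsilon,\mu$ there is $N$ such that the following holds for every discrete problem. The set of $s$ that satisfy* (N$_\mu$) *and have more than $N$ scales that are not $n$-flat has probability at most $\epsilon$.*

*Proof.* The set is measurable, because (N$_\mu$) and flatness are closed conditions on $s$. Only boundedly many scales violate $nr\le\rho_0$, and we disregard them.

Fix $s_j$ for $j>n$. Cover $[-1,1]^n$ by a bounded number of cubes of side length $\rho_0$, and consider a cube containing a point $s^0$ that satisfies (N$_\mu$). Multiply $w^*(\cdot)-w^*(s^0)$ by a cutoff that equals one within $|\cdot|_\infty$-distance $2\rho_0$ of $s^0$ and vanishes beyond $3\rho_0$. This gives a map $\Theta:\mathbb R^n\to V_h$ whose Lipschitz constant and support size are uniformly bounded.

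Let $\Lambda_r$ be the Gaussian smoothing of $\Theta'$ with Fourier multiplier $e^{-|r\zeta|^2}$. For $|b|_\infty\le n$,

$$\big|e^{ir\zeta\cdot b}-1-ir\zeta\cdot b\,e^{-|r\zeta|^2}\big|\lesssim_n\min(|r\zeta|^2,1).$$

Plancherel's theorem for Hilbert space valued functions, summed over dyadic $r$, gives

$$\sum_r\int r^{-2}\|\Theta(s+rb)-\Theta(s)-r\Lambda_r(s)b\|^2ds\lesssim_n\int\|\Theta'\|^2ds\lesssim_{n,\mu}1 .$$

The quantity $r^{-1}\|\Theta(s+rb)-\Theta(s)-r\Lambda_r(s)b\|$ is uniformly Lipschitz in $b$. If $r$ is not $n$-flat at $s$, it therefore exceeds $1/(2n)$ for some $b$ in a fixed finite net. So the number of such scales has bounded integral. Sum over the cubes, integrate over the remaining coordinates, and apply Markov's inequality. □

**Lemma 5.3.** *For all $\mu,q_1\in(0,1)$ there is $n$ with the following property. Suppose that $h\le1/n$, that* (N$_\mu$) *holds, that $r$ is $n$-flat, and that $r/2<\|w-w^*\|\le r$. Then*

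$$\mathbb P\big\{t:\|w+d(w,t)-w^*\|>q_1\|w-w^*\|\big\}\le q_1 .\tag{14}$$

*Proof.* Otherwise there is a counterexample for every $n$, with scale $r_n\to0$ and point $w_n=w_n^*+r_ne_n$, where $\frac12<\|e_n\|\le1$. For $e\in V'$ put

$$K_n(e)=\frac{U_n(f_n-w_n^*)-U_n(f_n-w_n^*-r_ne)}{r_n}.$$

Then $H_n(w_n^*+r_ne)=r_n(Ce+K_n(e))$ in $V_n'$ for $e\in V_n$.

The maps $K_n:V'\to V$ are uniformly Lipschitz and vanish at zero. Along a subsequence, $K_n(v_n)\rightharpoonup K(v)$ in $V$ whenever $v_n\to v$ in $V'$, for some Lipschitz map $K$. Approximating by $P_n$ and using (N$_\mu$), we see that $C+K:V\to V'$ is strongly monotone. Hence it is bijective with Lipschitz inverse.

We claim that $K$ is linear. For a finitely supported sequence $b$ and large $n$, the functions

$$v_n(b)=\frac{w_n^*(s_n+r_nb)-w_n^*}{r_n}$$

are bounded in $V$, and $\|v_n(b)-\Lambda_nb\|\le1/n$ by flatness. After a diagonal extraction, $v_n(b)\rightharpoonup\Lambda b$ with $\Lambda$ linear. The equation $Cv_n(b)+K_n(v_n(b))=\psi(b)$ in $V_n'$ passes to the limit and gives $(C+K)(\Lambda b)=\psi(b)$. Thus $(C+K)^{-1}$ is linear on a dense subspace of $V'$. The claim follows by continuity.

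Let $\sigma_n=\|H_n(w_n)\|_{h_n}$. By (4) we may assume that $\kappa_n=\sigma_n/r_n\to\kappa>0$ and $e_n\rightharpoonup e$ in $V$. Apply Theorem 4.2 with base points $f_n-w_n$ and radii $\sigma_n$. The difference quotients there are

$$\frac{K_n(e_n)-K_n(e_n-\kappa_nP_n\psi(t))}{\kappa_n}\rightharpoonup K\psi(t).$$

Hence the sampled operators $\hat G_n(t)=G_n(f_n-w_n+\sigma_nP_n\psi(t))$ converge to $K$ in probability. By (11),

$$w_n+d(w_n,t)-w_n^*=r_n\big(\hat G_n(t)+C+\sigma_nB\big)^{-1}\big(\hat G_n(t)e_n-K_n(e_n)+\sigma_ne_n\big).$$

For large $n$ the inverse has norm at most $1/\mu$ almost surely. The last bracket tends to zero in $L^2$ in probability. This contradicts the failure of (14). □

*Proof of Theorem 5.1.* Choose $q_1$ with $Lq_1^2/\mu+q_1\le q^2$. Take $n$ from Lemma 5.3 and put $h_0=1/n$. Take $N$ from Lemma 5.2, and let $Z$ be the set described there.

Call step $\nu$ *regular* if $\nu\ge\nu_0$ and either $e^\nu=0$ or $\|e^\nu\|\in(r/2,r]$ for an $n$-flat scale $r$. This property is determined by $t^0,\dots,t^{\nu-1}$. By Lemma 5.1, almost surely at most $M=\nu_0+m_0N$ steps are not regular.

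We always have $\Delta_{\nu+1}\le\Delta_\nu$. In a regular step, (4), (12) and (14) give $\Delta_{\nu+1}\le(Lq_1^2/\mu)\Delta_\nu$ with conditional probability at least $1-q_1$. So in a regular step

$$\mathbb E(\Delta_{\nu+1}\mid t^0,\dots,t^{\nu-1})\le q^2\Delta_\nu .$$

Let $N_\nu\ge\nu-M$ be the number of regular steps before step $\nu$. Then $q^{-2N_\nu}\Delta_\nu$ is a supermartingale. Therefore

$$\mathbb E\|e^\nu\|^2\le C_1\mathbb E\Delta_\nu\le C_1q^{2(\nu-M)}\tfrac L2\|e^0\|^2 .\qquad\square$$

For a given hierarchy, the restriction $h\le h_0$ can be removed.

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, fix a sequence of discrete problems whose mesh sizes tend to zero. For all $\mu,q,\epsilon,R$, the conclusion of Theorem 5.1 holds for all members with one constant $C_*$, which may depend on the sequence. In particular, on each mesh the method converges R-superlinearly in mean square for almost every $s$ satisfying* (N$_\mu$).

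*Proof.* Only finitely many members have $h>h_0$. Fix one of them. The Lipschitz map $H-g$ takes null sets to null sets, and $g|_{V_h}$ has an absolutely continuous law. So for almost every $s$ satisfying (N$_\mu$), the solution $w^*$ is a Lebesgue point of $S$ at which $H$ is differentiable with $H'(w^*)=S(w^*)$.

The law of the sample point in (11) is obtained from one fixed, compactly supported, absolutely continuous law by translation to $w$ and dilation by $\sigma\simeq\|w-w^*\|$. Hence the matrix in (11) tends to $S(w^*)$ in probability as $w\to w^*$. Thus (14) holds for all $w$ close to $w^*$.

By Egorov's theorem, the radius of this neighborhood can be chosen uniformly for $s$ outside a set of probability $\epsilon$. Only boundedly many scales lie above this radius, so the proof of Theorem 5.1 applies. □

The following example shows that Theorem 5.1 is false for $d=1$.

**Example 5.1.** Let $\Omega=(0,1)$, $W_T(\zeta)=\zeta^2/2$, $\ell=(\cdot,\cdot)$ and $c(v,v)=2\|v\|^2$. Let $\varphi_p=0$ except at $p=0$. There let $\varphi_0'(0)=0$, and let $\varphi_0''$ alternate between $0$ and $2$ on intervals of length $\delta$. Denote by $S_\tau$ the Schur complement for the constant value $\varphi_0''=\tau$. Then

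$$2\le S_\tau\le3,\qquad H(w^*+e)=S_1e+O(\delta),$$

while every sampled matrix is $S_0$ or $S_2$. For $\sigma\le1$, full steps satisfy (12) with $c_S=1/16$.

Let $v_0\in V_h$ be the Riesz representative of evaluation at $0$, and put $b=(v_0,\cdot)$. Then $1\le v_0(0)\le2$, $b(1)=1$ and $\|b\|_*\le\sqrt2$. The Sherman–Morrison formula gives $S_\tau-S_1=\kappa_\tau\,b\otimes b$ with $\frac1{15}\le|\kappa_\tau|\le\frac12$ for $\tau=0,2$. A full step therefore produces the error

$$e^+=\kappa_\tau b(e)z+O(\|e\|^2+\delta),\qquad z=(S_\tau+\sigma B)^{-1}b,$$

where $\|z\|\le1/\sqrt2$ and $b(z)\ge1/4$.

Suppose that $|b(e)|\ge\|e\|/4$, and that $\|e\|$ and $\delta/\|e\|$ lie below a suitable absolute constant. Then

$$|b(e^+)|\ge\|e^+\|/4,\qquad\|e^+\|\le\|e\|,\qquad|b(e^+)|\ge|b(e)|/100 .$$

Start from a small constant function $e^0$. For any prescribed $\nu$, a sufficiently small $\delta$ gives $\|e^\nu\|\ge100^{-\nu}\|e^0\|/\sqrt2$. This holds on every mesh, for all data and all samples.

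### 5.2. Computational Aspects

Compared with the method in [9], each step needs the residual norm, one random vector and one additional evaluation of $F^{-1}$. It still solves a single linear saddle point problem of the same form. In the setting of Proposition 2.1 the matrix is assembled as in [9], without the additional truncation of large values of $\varphi_p''$. Solvers for the subproblems are discussed in [9, Section 6.2], see also [18]. Regularization by the residual norm is a standard device for Newton methods, see [13].

Our analysis assumes that the subproblems are solved exactly. The constants come from a compactness argument and are not explicit. They depend on the amplitude of the perturbation and, through $c$, $\alpha$ and $\beta$, on the time step and the interface parameter. We do not prove (13) for every right hand side, and we do not know whether the sampling in (11) can be omitted.
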